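# Exact information criteria beyond the Kullback–Leibler discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear regression model is fitted to data with error bars, the Akaike Information Criterion (AIC) estimates its expected Kullback–Leibler discrepancy with no bias, however mis-specified the model is. We ask which other discrepancies, and which other models, can be assessed exactly from a single data vector. Among the $\alpha$-divergences, the Kullback–Leibler case $|\alpha|=1$ turns out to be a threshold. For $|\alpha|<1$, which includes the Hellinger distance, an exactly unbiased criterion exists for linear models and for no others. For $|\alpha|>1$ one exists for every fitting procedure with finite expected discrepancy, even a discontinuous one, and is given by a bootstrap formula. On linear models these criteria rank by the $\mathrm{AIC}_\gamma$, which charges $\gamma$ per parameter. The $\mathrm{AIC}_\gamma$ arises from some $\varphi$-divergence if and only if $\gamma\geqslant3\ln(5/3)$, the Hellinger value. Without error bars exactness is impossible, and the least worst-case Kullback–Leibler bias is half the AICc penalty.

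## 1. Introduction

### (a) Background and overview

Regression models fitted to the same data are commonly ranked by adding a penalty to each residual sum of squares. Maier (2013) emphasized that for normal linear models with known error variance, the AIC penalty is exactly right. It needs no correction for small samples or for mis-specification. Following Linhart & Zucchini (1986), he presented the AIC as one instance of a general policy: choose a discrepancy, and estimate without bias the expected discrepancy between the truth and each fitted model.

Among the possible discrepancies he listed the $\varphi$-divergences, and in particular the $\alpha$-divergences and the Hellinger distance. He set these aside because a regression supplies only one observation of an $n$-vector. They cannot be evaluated at its empirical distribution, and it is unclear how that distribution should be smoothed. Separately, he obtained the $\mathrm{AIC}_\gamma$ (Bhansali & Downham 1977) by reweighting the two parts of the Kullback–Leibler (KL) discrepancy.

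An unbiased estimate need not be built from the empirical distribution, however. So one may ask: *for which discrepancies, and which models, can the policy be carried out exactly?* For the $\alpha$-divergences the answer is as follows.

| Discrepancy | Models with an exact criterion | Ranking of linear models |
|---|---|---|
| $\lvert\alpha\rvert<1$ (Hellinger: $\alpha=0$) | the linear ones only | $\mathrm{AIC}_\gamma$ with $3\ln\frac53\leqslant\gamma<2$ |
| $\lvert\alpha\rvert=1$ (KL) | the linear ones and some others | AIC |
| $\lvert\alpha\rvert>1$ | all with finite expected discrepancy | $\mathrm{AIC}_\gamma$ with $\gamma>2$ |

The middle row is known. The identity of Stein (1981) gives an exact criterion for convex models (Meyer & Woodroofe 2000; Kato 2009). Hansen & Sokol (2014) showed that for a general closed model, Stein's estimate is too small in expectation by the integral of a singular measure. This measure vanishes for a sphere but not for a union of two lines. Perturbation methods apply to any fit (Breiman 1992; Ye 1998; Efron 2004), but are in general biased. The coupled bootstrap of Oliveira *et al.* (2024) is exactly unbiased for any fit, but for the risk at an inflated noise level. Criteria have also been based on other divergences (Mattheou *et al.* 2009; Felipe *et al.* 2023), with unbiasedness holding asymptotically.

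The results below hold for each fixed $n$, at the actual noise level, and under arbitrary mis-specification of the mean. In §2 we treat linear models, and find all penalties $\gamma k$ that a $\varphi$-divergence can produce. In §3 we prove the first and third rows of the table. We also show that no $\varphi$-divergence growing polynomially in the KL divergence has finite-variance criteria for all models. In §4 the error bars are removed, and §5 summarizes. Standard facts are collected in Appendix A.

### (b) Discrepancy basics

Until §4 the error variance is known and is scaled to one. The true model is $y=y_0+z$, where $z\sim N(0,I_n)$ and $y_0\in\mathbb R^n$ is arbitrary. Its density is $g$. We write $p_v$ for the density of $N(0,vI_n)$, and $\Phi$ for the standard normal distribution function.

A *model* is a non-empty closed set $M\subset\mathbb R^n$ of mean vectors. The fit $\hat y=m(y)$ is a measurably chosen nearest point of $M$ to $y$. The fitted density $\hat f$ is that of $N(\hat y,I_n)$, and $\mathrm{RSS}=|y-\hat y|^2$. The model is *linear*, with $k$ parameters, if $M$ is an affine subspace of dimension $k$. In that case $\mathrm{AIC}_\gamma=\mathrm{RSS}+\gamma k$.

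Let $\varphi$ be convex and not affine on $(0,\infty)$, with $\varphi(1)=0$. The $\varphi$-divergence is $D_\varphi(g;f)=\int g\,\varphi(f/g)$. Subtracting a multiple of $u-1$ from $\varphi(u)$, we may assume that $\varphi\geqslant0$.

**Definition 1.1.** The expected overall discrepancy is $R(y_0)=E\,D_\varphi(g;\hat f)$. An *exact criterion* is a statistic $U(y)$ with $E|U|<\infty$ and $EU=R(y_0)$ for every $y_0$.

By (A1), an exact criterion is unique up to null sets. Randomization does not help with existence, since it can be averaged out.

Taylor's formula for $\varphi$ gives the standard representation (Liese & Vajda 2006)
$$
D_\varphi(g;f)=\int_{(0,\infty)}\Big[\min(1,v)-\int\min(f,vg)\Big]\varphi''(dv).\tag{1.1}
$$
Put $D_{\max}=\int\min(1,v)\,\varphi''(dv)\in(0,\infty]$. Suppose that $f,g$ are unit-covariance normal densities whose means are at squared distance $w>0$. Then $\ln(f/g)\sim N(-w/2,w)$ under $g$, so $D_\varphi(g;f)$ equals
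$$
\ell(w)=\frac{e^{-w/8}}{\sqrt{2\pi w}}\int_{\mathbb R}\varphi(e^x)\,e^{-x/2-x^2/(2w)}\,dx.\tag{1.2}
$$
Here $\int\min(f,vg)=E\min(e^{B_w-w/2},v)$ for a Brownian motion $B$. By Jensen's inequality this decreases strictly in $w$, and it tends to zero. Hence $\ell$ increases to $D_{\max}$, strictly where it is finite. Since $\min(f,vg)\geqslant\min(1,v)\min(f,g)$, we also have
$$
D_{\max}-\ell(w)\geqslant2D_{\max}\,\Phi(-\sqrt w/2)\qquad\text{if }D_{\max}<\infty.\tag{1.3}
$$

The $\alpha$-divergence is $D^{(\alpha)}=\frac4{1-\alpha^2}\big[1-\int g^{(1-\alpha)/2}f^{(1+\alpha)/2}\big]$, with KL divergences as its limits at $\alpha=\pm1$. A normal integral gives (cf. Ghosh *et al.* 2008)
$$
\ell(w)=\frac{e^{tw/2}-1}{t},\qquad t:=\frac{\alpha^2-1}4.\tag{1.4}
$$
For $\alpha\ne\pm1$ we shall also use
$$
\tau:=\frac t{1+t}=\frac{\alpha^2-1}{\alpha^2+3},\qquad G_\alpha(x):=\frac{(1-\tau)^{n/2}e^{\tau x/2}-1}{t}.
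$$
The function $G_\alpha$ is increasing and is the same for all models, so it does not affect their ranking.

## 2. Selection among linear models

For a linear model put $\lambda=\operatorname{dist}(y_0,M)^2$. By Pythagoras' theorem,
$$
\mathrm{RSS}\sim\chi^2_{n-k}(\lambda),\qquad|\hat y-y_0|^2\sim\lambda+\chi^2_k.\tag{2.1}
$$
(Theorem 3.1 of Maier (2013) has $\chi^2_k(\lambda)$ for the second law. The means agree, which suffices there but not here.) Thus $R$ equals $r_k(\lambda):=E\,\ell(\lambda+\chi_k^2)$.

### (a) The α-divergences and the AIC$_\gamma$

**Theorem 2.1.** *Let $|\alpha|<\sqrt5$ and $\alpha\neq\pm1$. For every linear model, $G_\alpha(\mathrm{AIC}_\gamma)$ is an exact criterion for $D^{(\alpha)}$, where*
$$
\gamma=\gamma(\tau):=-\frac{\ln(1-2\tau)}\tau=\frac{\alpha^2+3}{\alpha^2-1}\,\ln\frac{\alpha^2+3}{5-\alpha^2}.\tag{2.2}
$$
*If $|\alpha|\geqslant\sqrt5$ and $k\geqslant1$, the expected discrepancy is infinite.*

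*Proof.* By (1.4) and (2.1), $1+tR=(1-t)^{-k/2}e^{t\lambda/2}$ if $t<1$. It is infinite if $t\geqslant1$ and $k\geqslant1$. By (A3),
$$
E\big[(1-\tau)^{n/2}e^{\tau\,\mathrm{AIC}_\gamma/2}\big]=\Big(\frac{1-\tau}{1-2\tau}\Big)^{k/2}e^{t\lambda/2}.
$$
The two expressions agree, since $1-t=(1-2\tau)/(1-\tau)$. ∎

The function $\gamma(\tau)=\int_0^1 2(1-2\tau u)^{-1}du$ increases from $0$ to $\infty$ on $(-\infty,\frac12)$. Real values of $\alpha$ give $\tau\geqslant-\frac13$, and the Hellinger distance gives
$$
\gamma_H:=\gamma(-\tfrac13)=3\ln\tfrac53\approx1.532.
$$
So every $\mathrm{AIC}_\gamma$ with $\gamma\geqslant\gamma_H$ follows from the unmodified selection policy. For instance, $\mathrm{AIC}_3$ corresponds to $\alpha\approx1.63$.

*Remark.* This settles the question of smoothing for normal kernels. If the datum is smoothed to $N(y,h^2I_n)$, its Hellinger affinity with $\hat f$ is proportional to $\exp[-\mathrm{RSS}/(4+4h^2)]$. The unbiased estimate of the expected affinity is proportional to $\exp(-\mathrm{RSS}/6)$. Hence a constant factor unbiases the smoothed affinity when the bandwidth is $1/\sqrt2$ error bars, and for $k<n$ at no other bandwidth.

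### (b) Other divergences

The Hellinger penalty is the least possible, even among all $\varphi$-divergences.

**Theorem 2.2.** *Let $n\geqslant3$ and $\gamma>0$. There exist a $\varphi$-divergence and a function $G$ such that $G(\mathrm{AIC}_\gamma)$ is an exact criterion for every linear model in $\mathbb R^n$ if and only if $\gamma\geqslant\gamma_H$. The condition is necessary even if only two models, of dimensions $k$ and $k+2<n$, are considered.*

*Proof.* Sufficiency follows from Theorem 2.1 and, for $\gamma=2$, from the KL criterion $(\mathrm{AIC}_2-n)/2$.

For necessity, put $\nu=n-k-2$ and $q=2\gamma$. For $x>0$ let $H(x)=G(x+\gamma k)$ and $H_q(x)=H(x+q)$. Write
$$
\langle h\rangle=E\,h(\chi^2_\nu(\lambda)),\qquad Kh(x)=E\,h(x+\chi_2^2)=\tfrac12\int_0^\infty h(x+v)e^{-v/2}dv.
$$
The function $Kh$ is locally absolutely continuous, and $Kh-2(Kh)'=h$ almost everywhere.

Exactness says that $r_k=\langle KH\rangle$ and $r_{k+2}=\langle H_q\rangle$. Also $r_{k+2}=Kr_k$ by definition, so (A3) gives
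$$
\langle KH\rangle=r_{k+2}-2r_{k+2}'=\langle2H_q-KH_q\rangle\qquad\text{for all }\lambda.
$$
By completeness, $2H_q=K(H_q+H)$ almost everywhere. After a change on a null set, $H$ is therefore locally absolutely continuous on $(q,\infty)$, with $4H'(x)=H(x)-H(x-q)$. Thus $H'$ is continuous on $(2q,\infty)$, and
$$
4H'(x)=\int_{x-q}^xH'(v)\,dv,\qquad x>3q.\tag{2.3}
$$

Suppose that $\gamma<\gamma_H$. Then $\gamma=\gamma(\tau)$ for some $\tau<-\frac13$. Since $e^{-\tau\gamma}=1-2\tau$, equation (2.3) also holds with $e^{\tau x/2}$ in place of $H'(x)$. Choose $C$ so that $|H'(x)|<Ce^{\tau x/2}$ on $[3q,4q]$. By (2.3) there is no first point beyond $4q$ at which this inequality fails. Hence $H(x)=H_\infty+O(e^{\tau x/2})$ as $x\to\infty$, with $H_\infty$ finite.

On a bounded interval, the density of $\chi^2_{n-k}(\lambda)$ is at most $e^{-\lambda/2+O(\sqrt\lambda)}$ times that of $\chi^2_{n-k}$. Together with (A3), this gives
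$$
r_k(\lambda)=H_\infty+O(e^{t\lambda/2}),\qquad t=\tau/(1-\tau)\in(-1,-\tfrac14).
$$
So $D_{\max}=H_\infty$ is finite. But (1.3) implies that for some $c>0$,
$$
D_{\max}-r_k(\lambda)\geqslant c\,\Phi(-\sqrt{\lambda+1}/2)=e^{-\lambda/8+O(\ln\lambda)}.
$$
This contradicts $t<-\frac14$. ∎

Several familiar relatives of the Hellinger distance have no exact criterion of any form.

**Theorem 2.3.** *No linear model with $k<n$ has an exact criterion for the total variation distance, the triangular discrimination $\int(f-g)^2/(f+g)$, or the Jensen–Shannon divergence.*

*Proof.* Each of the three satisfies
$$
D_{\max}-D_\varphi(g;f)=\int_{\mathbb R}\kappa(\omega)\Big[\int g^{1/2-i\omega}f^{1/2+i\omega}\Big]d\omega,
$$
where $\kappa$ is a positive multiple of $(1+4\omega^2)^{-1}$, of $\operatorname{sech}\pi\omega$, and of $(1+4\omega^2)^{-1}\operatorname{sech}\pi\omega$, respectively (Vedaldi & Zisserman 2012). For normal densities the bracket is $e^{-(1/4+\omega^2)w/2}$. Hence
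$$
D_{\max}-r_k(\lambda)=\int_{\mathbb R}\kappa(\omega)\,(\tfrac54+\omega^2)^{-k/2}\,e^{-(1/4+\omega^2)\lambda/2}\,d\omega.
$$
This is the Laplace transform of a positive measure, and it diverges for every $\lambda<0$. Such a transform is singular at its abscissa of convergence (Widder 1941, ch. II). But an exact criterion would make $r_k(x^2)$ an even entire function of $x$, by (A2), and so would make $r_k$ entire. ∎

## 3. Selection among non-linear models

We now drop linearity, and the two sides of $|\alpha|=1$ behave quite differently. An explicit criterion for $|\alpha|>1$ is given in §3*a*. Non-existence for $|\alpha|<1$ is proved in §3*b*, and general divergences are considered in §3*c*.

### (a) An exact criterion for every model

Let $|\alpha|>1$, so that $0<\tau<1$. In this subsection $m$ may be any measurable map from $\mathbb R^n$ to itself, such as a fit preceded by a search over subsets of regressors.

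**Selection Rule.** Move the data a fraction $\tau$ of the way towards the fit, add noise of variance $\tau$, and fit again:
$$
y^*=y+\tau(\hat y-y)+\sqrt\tau\,z^*,\qquad\hat y^*=m(y^*).
$$
Here $z^*\sim N(0,I_n)$ is independent of $y$. With $E^*$ denoting the average over $z^*$, select the model with the smallest value of
$$
\mathrm{IC}_\alpha:=\mathrm{RSS}+\frac2\tau\,\ln E^*\exp\big[(y^*-y)\cdot(\hat y^*-\hat y)\big].\tag{3.1}
$$

**Theorem 3.1.** *Let $|\alpha|>1$. For every measurable $m$ and every $y_0$,*
$$
E\,G_\alpha(\mathrm{IC}_\alpha)=E\,D^{(\alpha)}(g;\hat f).
$$
*The identity remains true if $E^*$ is replaced by an average over any fixed number of draws of $z^*$. For least squares over $M$, both sides are finite in each of these cases: $\alpha^2<2$ and $M$ is arbitrary; $\alpha^2<5$ and $M$ is convex; or $M$ is bounded.*

*Proof.* Given $y$, the vector $\eta=y^*-y$ has density $p_\tau(\eta)\exp[\eta\cdot(\hat y-y)-\tau\,\mathrm{RSS}/2]$. Therefore
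$$
e^{\tau\,\mathrm{IC}_\alpha/2}=\int p_\tau(\eta)\,e^{\eta\cdot[m(y+\eta)-y]}\,d\eta.\tag{3.2}
$$
Multiply by $p_1(y-y_0)$, integrate over $y$, and substitute $x=y+\eta$. The integrand is positive, so the order of integration is immaterial. Since
$$
p_1(x-\eta-y_0)\,e^{\eta\cdot[m(x)-x+\eta]}=p_1(x-y_0)\,e^{\eta\cdot[m(x)-y_0]+|\eta|^2/2}
$$
and $p_\tau(\eta)e^{|\eta|^2/2}=(1-\tau)^{-n/2}p_t(\eta)$, we obtain
$$
(1-\tau)^{n/2}E\,e^{\tau\,\mathrm{IC}_\alpha/2}=\int p_1(x-y_0)\int p_t(\eta)\,e^{\eta\cdot[m(x)-y_0]}\,d\eta\,dx=E\,e^{t|\hat y-y_0|^2/2}.
$$
By (1.4) this is the claimed identity. The Monte Carlo version follows because $G_\alpha(\mathrm{IC}_\alpha)$ is an affine function of the average in (3.1).

For least squares, $|\hat y-y_0|\leqslant2|z|+\operatorname{dist}(y_0,M)$, so the right side is finite when $4t<1$. If $M$ is convex then $m$ is 1-Lipschitz, the factor $2$ can be dropped, and $t<1$ suffices. The bounded case is clear. ∎

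The substitution in the proof is the classical Cameron–Martin shift, of which Stein's identity is the derivative. The exponent in (3.1) is the statistic underlying the little bootstrap of Breiman (1992) and the generalized degrees of freedom of Ye (1998). Exactness comes from recentring the perturbation and averaging exponentially, as in the work identity of Jarzynski (1997). No derivative of $m$ is taken, so its jumps cause no bias.

For a linear model the exponent is distributed as $\tau\chi_k^2$, and (3.1) reduces to the $\mathrm{AIC}_\gamma$ of Theorem 2.1.

*Remark.* For least squares over any $M$, the criterion has finite variance if $\alpha^2<9/5$. Indeed, with $d=\operatorname{dist}(y,M)$ the exponent in (3.2) is at most $2|\eta|^2+d|\eta|$. So (3.2) is at most $C(1+d)^n\exp[\tau d^2/(2-8\tau)]$, which is square-integrable when $\tau<1/6$.

*Remark.* We have $(e^{tw/2}-1)/t\geqslant w/2$. So, regarded as an estimate of the KL discrepancy of a least-squares fit, $G_\alpha(\mathrm{IC}_\alpha)$ has a non-negative bias, which is $O(t)$ as $t\downarrow0$. The bias of Stein's estimate has the opposite sign (Hansen & Sokol 2014).

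### (b) Rigidity in the Hellinger range

**Theorem 3.2.** *Let $|\alpha|<1$. A model has an exact criterion for $D^{(\alpha)}$ if and only if it is linear. Linearity is necessary even if integrability and unbiasedness are required only for $y_0$ in some non-empty open set.*

*Proof.* Sufficiency is Theorem 2.1. For necessity put $s=-t>0$. By hypothesis, some statistic $W$ is unbiased on an open set for
$$
A(y_0)=E\,e^{-s|\hat y-y_0|^2/2}>0.
$$

*Step 1: a measure that must be analytic.* Let $T(x)=[x+s\,m(x)]/(1+s)$. Completing the square gives
$$
|x-y_0|^2+s|m(x)-y_0|^2=(1+s)|y_0-T(x)|^2+\frac s{1+s}|x-m(x)|^2.
$$
Hence $A=\rho*p_{1/(1+s)}$, where $\rho$ is the image under $T$ of the measure
$$
(1+s)^{-n/2}\exp\Big[-\frac{s\,|x-m(x)|^2}{2(1+s)}\Big]dx.\tag{3.3}
$$
On the other hand, $EW=W*p_1=V*p_{1/(1+s)}$, where $V=W*p_{s/(1+s)}$. Now $W$ is integrable against a normal density of variance one, and $s/(1+s)<1$. So the integral defining $V$ converges locally uniformly on $\mathbb C^n$, and $V$ is entire. By (A1), $\rho$ has the real-analytic density $V$.

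*Step 2: $M$ is convex.* Fix $a\in M$. The expression $|u-a|^2-|u-m(x)|^2$ is affine in $u$. It is non-negative at $u=x$, and equals $|a-m(x)|^2$ at $u=m(x)$. Thus
$$
|T(x)-a|^2-|T(x)-m(x)|^2\geqslant\frac s{1+s}\,|a-m(x)|^2.\tag{3.4}
$$
In particular, $m(x)$ is the unique nearest point of $M$ to $T(x)$.

If $M$ is not convex, some point $u$ has two distinct nearest points in $M$, by the theorem of Motzkin (1935). Suppose that $T(x_j)\to u$. A subsequence of $m(x_j)$ then converges to a nearest point $b$ of $u$. Passing to the limit in (3.4) shows that every nearest point $a$ of $u$ equals $b$, which is false.

So the range of $T$ omits a neighbourhood of $u$, and $V$ vanishes there. By analyticity $V\equiv0$, contradicting $A>0$.

*Step 3: $M$ equals its affine hull $L$.* Translate so that $0\in L$, and consider the non-empty open cylinder $\Omega=\operatorname{relint}M+L^\perp$. On $\Omega$, the fit $m$ is the orthogonal projection onto $L$, and $T(\Omega)\subset\Omega$. Conversely, if $T(x)\in\Omega$ then $m(x)=m(T(x))$ lies in $\operatorname{relint}M$. This forces $x-m(x)\perp L$, so $x\in\Omega$. Thus $T^{-1}(\Omega)=\Omega$.

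It follows that $\rho$ agrees on $\Omega$ with the measure $\rho_L$ constructed in the same way from the linear model $L$. For that model, $T$ is an invertible linear map and the weight (3.3) is analytic. So $\rho_L$ also has an analytic density. Therefore $\rho=\rho_L$ everywhere, and by (2.1),
$$
A(y_0)=(1+s)^{-(\dim L)/2}\qquad\text{for all }y_0\in L.
$$
But $A(y_0)\leqslant\exp[-s\operatorname{dist}(y_0,M)^2/2]$, so $\operatorname{dist}(\cdot,M)$ is bounded on $L$. A proper closed convex subset of $L$ lies in a half-space of $L$, and cannot have this property. Hence $M=L$. ∎

Thus a single sign constraint on one coefficient of a linear model destroys the exact Hellinger criterion. The exact KL criterion survives any convex constraint.

### (c) Divergences of moderate growth

The discrepancies in Theorem 3.1 grow exponentially in $w$. One might hope that a bounded or slowly growing $\varphi$-divergence could also be estimated for every model. With finite variance, this fails already for the simplest non-convex model.

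**Theorem 3.3.** *Let $n\geqslant2$, and suppose that $\ell(w)=O(w^N)$ as $w\to\infty$, for some $N$. Then a model consisting of two points has no exact criterion whose variance is finite for some $y_0$.*

*Proof.* Choose coordinates so that $M=\{\pm he_1\}$ with $h>0$. At $y_0=xe_1+ve_2$,
$$
R(x,v)=\ell\big((x-h)^2+v^2\big)\Phi(x)+\ell\big((x+h)^2+v^2\big)\Phi(-x).
$$
Suppose that such a criterion exists. By (A2), the function $F(v):=R(0,v)=\ell(h^2+v^2)$ extends to an even entire function with $|F(\zeta)|\leqslant Ce^{C|\zeta|^2}$. Put $\Gamma(\zeta)=F(\zeta-h)-F(\zeta+h)$, which is odd and is real on the real axis. For real $\zeta$, and hence for all $\zeta$,
$$
R(\zeta,h)=F(\zeta+h)+\Gamma(\zeta)\Phi(\zeta).
$$
By (A2), both $R(i\eta,h)$ and $F(h+i\eta)$ are $o(e^{\eta^2/2})$ as $|\eta|\to\infty$. Since $|\Phi(i\eta)|\sim e^{\eta^2/2}/(\sqrt{2\pi}\,|\eta|)$, it follows that
$$
\Gamma(i\eta)=o(|\eta|).\tag{3.5}
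$$

Next we bound $\Gamma$ near the real axis. Since $\varphi\geqslant0$, formula (1.2) extends $\ell$ holomorphically to $\operatorname{Re}w>0$. If $\psi=\arg w$ and $w'=|w|/\cos\psi$, so that $1/w'=\operatorname{Re}(1/w)$, the same formula gives
$$
|\ell(w)|\leqslant(\cos\psi)^{-1/2}\exp\Big(\frac{|w|\sin^2\psi}{8\cos\psi}\Big)\,\ell(w').
$$
Let $I(\theta)=\limsup_{r\to\infty}r^{-2}\ln|\Gamma(re^{i\theta})|$. Apply the last bound with $w=h^2+(re^{i\varepsilon}\pm h)^2$, where $0\leqslant\varepsilon<\pi/4$. Polynomial growth of $\ell(w')$ yields
$$
I(\varepsilon)\leqslant\frac{\sin^22\varepsilon}{8\cos2\varepsilon}.
$$
Also $I(\pi/2)\leqslant0$, by (3.5). So (A4) gives $I(\theta)\leqslant\frac18\tan2\varepsilon$ whenever $0<\varepsilon<\theta<\pi/2$ and $\varepsilon<\pi/4$. Letting $\varepsilon\downarrow0$ and using the symmetries of $\Gamma$, we find that $I\leqslant0$ in every direction.

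Since $\Gamma$ is polynomially bounded on both axes, (A4) now shows that it is a polynomial. It is constant by (3.5), and is zero because it is odd. Thus $F$ has period $2h$, although $\ell$ is strictly increasing. ∎

## 4. Selection without error bars

Now let $y=y_0+\sigma z$, with $\sigma$ unknown as well as $y_0$. Let $M$ be a linear subspace of dimension $k<n-2$. The fitted density $\hat f$ is that of $N(\hat y,\hat\sigma^2I_n)$, where $\hat\sigma^2=\mathrm{RSS}/n$. A criterion must now be integrable and unbiased for all $(y_0,\sigma)$.

In this setting the AICc (Sugiura 1978; Hurvich & Tsai 1989) estimates twice the expectation of the denormalized discrepancy $d_{\rm KL}(g;\hat f)=-\int g\ln\hat f$. Its penalty $2(k+1)n/(n-k-2)$ is exact when $y_0\in M$. Maier (2013) observed that mis-specification shifts the required penalty by an unknown amount. No use of the data can remove this shift.

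**Theorem 4.1.** *(i) No $\varphi$-divergence has an exact criterion.*

*(ii) Over all statistics $U$ integrable under every $(y_0,\sigma)$,*
$$
\inf_U\ \sup_{y_0,\sigma}\ \big|EU-2E\,d_{\rm KL}(g;\hat f)\big|=\frac{(k+1)n}{n-k-2}.
$$
*The infimum is attained by $-2\ln\hat f(y)$ plus half the AICc penalty.*

*Proof.* Both parts use the convolution identity
$$
E_{0,1}U=\int(E_{y_0,\sigma}U)\,p_{1-\sigma^2}(y_0)\,dy_0,\qquad0<\sigma<1.\tag{4.1}
$$

(i) Fix $z$ and $y_0\notin M$, and let $\sigma\to0$. Then $g$ concentrates at $y_0$, while $\hat f$ tends to a non-degenerate normal density. So $\int\min(\hat f,vg)\to0$ for each $v$. By (1.1) and Fatou's lemma, $\liminf R(y_0,\sigma)\geqslant D_{\max}$. If $U$ were exact, (4.1) and Fatou's lemma would give $\infty>R(0,1)\geqslant D_{\max}$. But when $D_{\max}$ is finite, (1.1) shows that $D_\varphi<D_{\max}$ for any two positive densities.

(ii) Put $\nu=n-k$ and $\lambda=\operatorname{dist}(y_0,M)^2/\sigma^2$. Independence of $\hat y$ and $\hat\sigma^2$ gives $2E\,d_{\rm KL}=E[-2\ln\hat f(y)]+b(\lambda)$, where
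$$
b(\lambda)=n\big\{(n+k+\lambda)\,E[1/\chi^2_\nu(\lambda)]-1\big\}
$$
(Maier 2013, Theorem 4.2). Write $x=\lambda(1-u^2)/2$. The Poisson mixture in (A3) and differentiation of $u^{\nu-2}e^{-x}$ give, respectively,
$$
E[1/\chi^2_\nu(\lambda)]=\int_0^1u^{\nu-3}e^{-x}du,\qquad1=\int_0^1u^{\nu-3}(\nu-2+\lambda u^2)\,e^{-x}du.
$$
Consequently
$$
b(\lambda)=2n\int_0^1u^{\nu-3}(k+1+x)\,e^{-x}\,du.\tag{4.2}
$$
This decreases from the AICc penalty $b(0)$ to zero as $\lambda\to\infty$. So the constant penalty $b(0)/2$ has absolute bias at most $b(0)/2$.

Conversely, suppose that $U=-2\ln\hat f(y)+P(y)$ has absolute bias at most $\beta$. Then $E_{0,1}P\geqslant b(0)-\beta$. Applying (4.1) to $P$ and letting $\sigma\to0$ gives $E_{0,1}P\leqslant\beta$, by bounded convergence. Hence $\beta\geqslant b(0)/2$. ∎

*Remark.* By (4.2), the shift caused by mis-specification is always smaller than the AICc penalty itself. For fixed $k$ it is therefore bounded in $n$. This agrees with the expansion of Sawa (1978), and corrects the medium and large mis-specification cases of Theorem 4.3 in Maier (2013).

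## 5. Summary and discussion

With error bars, the selection policy can be carried out exactly for discrepancies other than Kullback–Leibler, and no density estimate is needed. On linear models the $\alpha$-divergences yield the $\mathrm{AIC}_\gamma$ family. A choice of $\gamma$ is thus a choice of discrepancy, and $3\ln(5/3)$ is the least value that any $\varphi$-divergence can produce.

For non-linear models the KL divergence separates two regimes. The reason can be seen in the proof of Theorem 3.2. For $t<1$, the function $1+tR$ is a mixture of normal densities of variance $1/(1-t)$. The expectation of a statistic is a mixture, possibly signed, of normal densities of variance one. If $t>0$, a criterion is obtained by smoothing the mixing measure, which is always possible. If $t<0$, it must be obtained by deconvolution, and only linear models are regular enough for that.

Exactness is a statement about bias on the scale of the divergence. It does not imply precision, and we have not proved that these criteria select optimally. For a linear model, (A3) shows that the second moment of $1+tU$ is at least $(1-t^2)^{-(n-k)/2}$ times its squared mean. Since the exact criterion is unique, this cost is unavoidable. It suggests keeping $nt^2$ moderate when a numerical estimate is wanted, rather than a ranking. How best to choose $\alpha$ for a given collection of non-linear models remains open.

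## Appendix A. Normal transforms and entire functions

**(A1)** Let $\rho$ be a locally finite signed measure. If $|\rho|*p_v$ is finite and $\rho*p_v=0$ on a non-empty open set, then $\rho=0$. This is the uniqueness theorem for Laplace transforms. In particular, the families $N(y_0,I_n)$ and $\chi^2_\nu(\lambda)$, $\lambda\geqslant0$, are complete.

**(A2)** If $U$ is integrable for every $y_0$, then $R=U*p_1$ extends to an entire function on $\mathbb C^n$. For real $y_0$ and $\eta$,
$$
R(y_0+i\eta)=e^{|\eta|^2/2}\,E\big[U(y_0+z)e^{i\eta\cdot z}\big]=o(e^{|\eta|^2/2}),\qquad|\eta|\to\infty,
$$
by the Riemann–Lebesgue lemma. If $U$ has finite variance at $y_0$, the Cauchy–Schwarz inequality gives $|R(\zeta)|\leqslant Ce^{|\zeta-y_0|^2/2}$. The link between unbiased estimation and the heat equation goes back to Kolmogorov (1950).

**(A3)** The law $\chi^2_\nu(\lambda)$ is that of $\chi^2_{\nu+2J}$, where $J$ is Poisson with mean $\lambda/2$. Hence
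$$
E\,e^{\tau\chi^2_\nu(\lambda)/2}=(1-\tau)^{-\nu/2}\exp\frac{\tau\lambda}{2(1-\tau)},\qquad\tau<1.
$$
If $h(\chi^2_\nu(\lambda))$ is integrable for all $\lambda$, termwise differentiation gives
$$
2\frac d{d\lambda}E\,h(\chi^2_\nu(\lambda))=E\,h(\chi^2_{\nu+2}(\lambda))-E\,h(\chi^2_\nu(\lambda)).
$$

**(A4)** Let $\Gamma$ be entire with $|\Gamma(\zeta)|\leqslant Ce^{C|\zeta|^2}$, and define $I(\theta)$ as in §3*c*. Suppose that $I(\theta_j)\leqslant a_j$ for $j=1,2$, where $0<\theta_2-\theta_1<\pi/2$. Then for $\theta_1<\theta<\theta_2$,
$$
I(\theta)\leqslant\frac{a_1\sin2(\theta_2-\theta)+a_2\sin2(\theta-\theta_1)}{\sin2(\theta_2-\theta_1)}.
$$
If $I\leqslant0$ everywhere, then $\Gamma(\zeta)=O(e^{\varepsilon|\zeta|^2})$ for every $\varepsilon>0$. If in addition $\Gamma$ is polynomially bounded on both axes, it is so in each quadrant, and is a polynomial. These are forms of the Phragmén–Lindelöf principle (Levin 1996).
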